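# Exhaustive Sparse Inverse Regression via Shared Covariates

Claude

*Autonomous unpublished manuscript*

*Abstract:* Each index of a sparse multiple index model has its own active covariates. We show that the overlap between indices changes the sample size needed to find the central subspace by powers of the sparsity. To every link function and every limiting distribution of the coefficients we attach an explicit exponent $\alpha^*\in\{1,3/2,2,\ldots\}$. With $s$ active covariates among $p$ independent Gaussian ones, a polynomial time estimator recovers the structural dimension, the central subspace and the active set from $s^{\alpha^*}$ observations, up to logarithmic factors. When $s^2\le p$, low degree polynomial estimators fail below this sample size. For a generic distribution of coefficients, the exponent is set by the easiest direction of the model rather than the hardest. In particular, one direction visible to sliced inverse regression can replace the coverage condition. For indices with a common support, two passes of Cholesky matrix penalization then recover the whole subspace at the rate $(s\log p/n)^{1/2}$, with an unknown covariance matrix.

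## 1 Introduction

Consider a scalar outcome $y$ and a predictor $X\in\mathbb R^p$ that follow the multiple index model
$$y=f(B^\top X,\varepsilon).\tag{1.1}$$
Here $f$ is unknown, $\varepsilon$ is independent of $X$, and the $p\times d$ matrix $B$ has orthonormal columns. When $d$ is as small as possible, $\mathrm{col}(B)$ is the central subspace. For large $p$, one assumes that only $s$ rows of $B$ are non-zero.

Sparse versions of sliced inverse regression (SIR; Li, 1991) need about $s\log p$ observations (Lin et al., 2019, 2021). Their theory requires the coverage condition that $\mathbb E(X\mid y)$ varies in all $d$ directions, which fails when the link is symmetric in one index. Nghiem et al. (2022) introduced Cholesky matrix penalization (CHOMP) to select variables separately for each index, and extended it to second order methods to handle symmetric links. They simulated indices with equal and with partly overlapping supports. They left open the theory beyond SIR, the case $n<p$, and the estimation of $d$.

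Without coverage, sample sizes are known in two extreme cases. A sparse single index model whose first non-zero inverse moment has order $r$ needs about $s^r$ observations (Chen et al., 2025). A dense multiple index model with a uniformly random subspace needs about $p^{\max(1,r^*/2)}$, where $r^*$ is the generative leap (Damian et al., 2024, 2025; see also Diakonikolas et al., 2025; Latourelle-Vigeant and Misiakiewicz, 2026). The lower bounds in these works concern statistical queries or low degree polynomials. Vural and Erdogdu (2024) gave worst case bounds for sparse indices under correlation queries. All of these exponents ignore how the indices are related to one another.

In this paper, we determine the exponent for every link and every bounded limiting distribution of the coefficients. An index that has been estimated helps to find the others in two ways. It locates the covariates that they share, and entrywise functions of its coefficients may be correlated with theirs. The first effect halves the price of a direction, and the second removes it. Our lower bound shows that low degree methods can gain nothing further. For a single link, the sample size can be $s^r$, $s^{r/2}$ or $s$, depending only on the overlap.

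Both effects have antecedents. Searching for higher order terms among selected variables is the heredity principle of interaction screening (Hao and Zhang, 2014; see also Jiang and Liu, 2014). Row-wise nonlinear maps are used in message passing with a known prior (Aubin et al., 2018). Arpino and Venkataramanan (2023) showed that mixed sparse regression is hard only in a symmetric regime. We know of no earlier general formula.

We write $\mathcal P(A)$ for the projection onto $\mathrm{col}(A)$, $A_j$ for the $j$th row of $A$ as a column vector, and $\mathbb R^T$ for the vectors supported on $T$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The contraction of a tensor with $r$ vectors is $\Theta[x_1,\ldots,x_r]$. For an integer $k$, let $\mathcal I_k=\{j2^{-k}:j\in\mathbb Z,\ |j|\le k2^k\}$. Constants $C$ do not depend on $(n,p,s)$.

## 2 A review of inverse regression and the generative leap

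Except in Section 5, $X\sim N(0,I_p)$. Put $Z=B^\top X$. With $\varphi$ the standard normal density of the appropriate dimension, the Hermite tensor of order $r$ is $h_r=(-1)^r(r!)^{-1/2}\nabla^r\varphi/\varphi$. It satisfies $\mathbb E\langle h_r(X),W\rangle^2\le\|W\|_F^2$ and $\mathbb E\{h_r(X)\mid Z\}=B^{\otimes r}h_r(Z)$.

For $r\ge1$ and a dyadic rational $t$, define the sliced inverse moments
$$\Theta_{r,t}=\mathbb E\{1(y\le t)h_r(X)\},\qquad \Lambda_{r,t}=\mathbb E\{1(y\le t)h_r(Z)\}.$$
These tensors are symmetric, $\|\Theta_{r,t}\|_F\le1$, and
$$\Theta_{r,t}[x_1,\ldots,x_r]=\Lambda_{r,t}[B^\top x_1,\ldots,B^\top x_r].\tag{2.1}$$
SIR uses $r=1$. Sliced average variance estimation (Cook and Weisberg, 1991) and principal Hessian directions (Li, 1992) use $r=2$, and Yin and Cook (2003) use $r=3$.

Taken together, the moments are exhaustive. If $\Lambda_{r,t}[u,\cdot,\ldots,\cdot]=0$ for all $(r,t)$, the Hermite expansion of $\mathrm{pr}(y\le t\mid Z)$ does not involve the direction $u$. Minimality of $d$ then gives $u=0$. By compactness of the sphere, finitely many $(r,t)$ detect every $u\ne0$.

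Let $r_1$ be the least order of a non-zero moment. For a subspace $V\subsetneq\mathbb R^d$, call $(u_1,\ldots,u_r)$ an *exit from $V$* if
$$u_1\perp V\quad\text{and}\quad\Lambda_{r,t}[u_1,\ldots,u_r]\ne0\ \text{ for some }t.$$
Let $r(V)$ be the least number of arguments outside $V$ in an exit. Then $r^*=\max_Vr(V)$ is the generative leap of Damian et al. (2025), in max–min form. It measures the hardest step when directions are learned successively, as in Abbe et al. (2023).

## 3 Inverse regression via shared covariates

### 3.1 The sample exponent

Let $S$ be a set of $s$ indices that contains the non-zero rows of $B$. We describe the coefficients by the limit $\pi$ of the empirical distribution of $\{\pm s^{1/2}B_j:j\in S\}$. A *profile* is a symmetric, compactly supported distribution $\pi$ on $\mathbb R^d$ with identity covariance. For example, indices with disjoint supports give a profile carried by the coordinate axes.

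Let $v\sim\pi$, let $v_V$ be its projection onto $V$, and put $\bar v=\mathbb E(v\mid v_V)$. Define
$$\mathcal M(V)=\mathrm{col}\,\mathbb E(\bar v\bar v^\top),\qquad \mathcal L(V)=\mathrm{col}\,\mathbb E\{vv^\top1(v_V\ne0)\}.$$
For $u\in V$ we have $\mathbb E(\bar v\bar v^\top)u=u$. By symmetry, $\bar v=0$ on $\{v_V=0\}$. Hence $V\subset\mathcal M(V)\subset\mathcal L(V)$.

Suppose that the vectors $Bu$, $u\in V$, are known. Then $\mathcal L(V)$ is spanned by the rows of the covariates that they locate, and $\mathcal M(V)$ by the predictable parts of those rows. We charge
$$\mathrm{cost}_V(u)=\begin{cases}0,&u\in\mathcal M(V),\\ 1/2,&u\in\mathcal L(V)\setminus\mathcal M(V),\\ 1,&u\notin\mathcal L(V),\end{cases}$$
and define the sample exponent by
$$\alpha(V)=\min_{\text{exits from }V}\ \sum_{i=1}^r\mathrm{cost}_V(u_i),\qquad \alpha^*=\max_{V\subsetneq\mathbb R^d}\alpha(V).\tag{3.1}$$
Since $\alpha(\{0\})=r_1$ and $\alpha(V)\le r(V)$, we have $1\le r_1\le\alpha^*\le r^*<\infty$.

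As an example, let $y=Z_1+y'$, where $y'$ follows a single index model in $Z_2$ whose first non-zero moment has order $r\ge2$. Every order occurs (Damian et al., 2024), and $y'=Z_2^2+\varepsilon$ has $r=2$. SIR sees $Z_1$, so $\alpha(V)\le1$ unless $V$ is the first axis. The cheapest exit from that axis has $r$ arguments outside it, all of the same cost. This gives Table 1.

**Table 1.** One link with three patterns of coefficients.

| Supports of the two indices | $\alpha^*$ |
|---|---|
| Disjoint | $r$ |
| Overlapping in a positive fraction, with independent symmetric signs | $r/2$ |
| Overlapping, with $\mathbb E(v_2\mid v_1)\not\equiv0$ | $1$ |

### 3.2 Estimator

A *block* is the restriction of some $\Theta_{r,t}$, with $r\le k$ and $t\in\mathcal I_k$, to a product of subspaces. It is written in orthonormal bases, with rows indexed by the first factor, and is estimated by a sample average.

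The estimator has one tuning parameter, the integer $k$. Put $\tau=\{\log(np)\}^{k+3}$ and split the sample into $5k$ equal batches. Start with a matrix $U$ that has no columns, and repeat the following round $k$ times. Steps 2 and 3 each use two new batches, giving estimates $\hat\Theta$ and $\hat\Theta'$ of every block. Step 4 uses one more.

1. **Transform.** Let $T$ index the non-zero rows of $U$. Let $\mathcal G$ be the span of all entrywise products of between one and $k$ columns of $U$, with repetition allowed.

2. **Screen.** Put $T'=T$. For $a\ge1$, $b,c\ge0$ and $j_1,\ldots,j_a\in\{1,\ldots,p\}$, consider each block on
$$\mathbb R^{\{j_1\}}\times\cdots\times\mathbb R^{\{j_a\}}\times(\mathbb R^T)^b\times\mathcal G^c.$$
If it has $N$ entries and $\langle\hat\Theta,\hat\Theta'\rangle>\tau N^{1/2}/n$, add $j_1,\ldots,j_a$ to $T'$.

3. **Decompose.** For each block on $(\mathbb R^{T'})^b\times\mathcal G^c$ with $b\ge1$, take the $\min(k,|T'|)$ leading left singular vectors of $\hat\Theta\hat\Theta'^\top$. Let $\mathcal G'$ be the span of $\mathcal G$ and all these vectors.

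4. **Regress.** Place the estimated blocks on $\mathbb R^p\times(\mathcal G')^{c}$, $c\ge0$, side by side. Set to zero all entries of magnitude at most $\tau n^{-1/2}$, and call the result $\hat\Psi$. Append to $U$ the left singular vectors of $(I-UU^\top)\hat\Psi$ with singular value at least $1/k$, keeping at most $k$ columns in all.

The output $\hat B$ is the final $U$, and $\hat d$ is its number of columns. For fixed $k$, the running time is $np^{O(k)}$. The procedure does not use $f$, $\pi$, $d$, $s$ or $\alpha^*$. Step 3 is a split sample form of the spectral statistic of Damian et al. (2025).

## 4 Theoretical Results

Limits are taken as $s\to\infty$, with $n$ and $p$ depending on $s$. The proofs are in Sections A and B of the Supplementary Material. We use two conditions.

**(C1)** The distribution of $(Z,y)$ is fixed, and $\mathrm{col}(B)$ is the central subspace.

**(C2)** For a constant $R$, $\max_j\|B_j\|\le Rs^{-1/2}$. The empirical distribution of $\{\pm s^{1/2}B_j:j\in S\}$ converges weakly to a profile $\pi$.

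Condition (C1) asks for no coverage, smoothness or noise. Condition (C2) spreads each index over a number of covariates of order $s$.

**Theorem 1.** *Assume (C1) and (C2). There is an integer $k_0$, depending only on the distribution of $(Z,y)$, $\pi$ and $R$, such that the following holds for every fixed $k\ge k_0$. If $n\ge\tau^3s^{\alpha^*}$, then with probability tending to one $\hat d=d$ and*
$$\|\mathcal P(\hat B)-\mathcal P(B)\|_F\le C\tau(s/n)^{1/2}.$$
*Moreover, $\hat B_j=0$ whenever $B_j=0$, and $\max_j\|\hat B_j-A^\top B_j\|\le C\tau n^{-1/2}$ for a matrix $A$ with $A^\top A\to I_d$.*

In particular, the non-zero rows of $\hat B$ are exactly those of $B$ when the latter have norms of order $s^{-1/2}$. The exponent enters only the required sample size. Beyond that size, the error is that of sparse SIR up to logarithmic factors.

For the converse, say that a statistic has *degree $D$* if it is a polynomial of degree at most $D$ in the covariates, with coefficients that are arbitrary measurable functions of the responses. Such statistics are a standard model for efficient computation (Kunisky et al., 2019; Schramm and Wein, 2022).

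**Theorem 2.** *Fix a link satisfying (C1) and any profile $\pi$. There are matrices $B_0$ satisfying (C2) with this profile for which the following holds. Let $B$ be a uniformly random row permutation of $B_0$. Suppose that $s^2\le p$, $D\ge1$ and*
$$n=o\{(s/D^4)^{\alpha^*}\}.$$

*(a) Every estimator $\hat P$ with entries of degree $D$ satisfies $\mathbb E\|\hat P-\mathcal P(B)\|_F^2\ge1-o(1)$.*

*(b) There is a mixture $\mathbb Q$ of models with at most $s$ active covariates and fewer than $d$ indices such that $|\mathbb EF-\mathbb E_{\mathbb Q}F|=o\{\mathrm{sd}_{\mathbb Q}(F)\}$, uniformly over statistics $F$ of degree $D$.*

The statistics in Theorem 2 may use the link and $B_0$. Part (b) says that they cannot even test the structural dimension. When $s^2\le p$ and $\log p=s^{o(1)}$, the two theorems match. For each $\epsilon>0$, recovery is possible in polynomial time with $n=s^{\alpha^*+\epsilon}$. With $n=s^{\alpha^*-\epsilon}$, it fails for degrees as large as a power of $s$.

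The next result evaluates the exponent for broad classes of overlapping indices.

**Proposition 1.** *(a) If $\pi$ is not carried by the union of two hyperplanes through the origin, then $\alpha^*\le\max(r_1,r^*/2)$. Equality holds if $\pi$ is spherically symmetric.*

*(b) We have $\alpha^*=r_1$ for every link if*
$$\mathbb E(w^\top v\mid u^\top v)\not\equiv0\quad\text{for all non-zero }u,w\in\mathbb R^d.\tag{4.1}$$

*(c) The profiles satisfying (4.1) are weakly dense. If $\pi$ satisfies (4.1), so does every profile whose moments up to a certain order are close enough to those of $\pi$.*

Suppose that SIR sees at least one direction, so $r_1=1$. Under (a), every model of leap two then needs only $s$ observations, up to logarithms. Under (4.1), this is true however large the leap is. Condition (4.1) is generic in the sense of (c), although coefficients with independent symmetric signs violate it when $d\ge2$.

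Finally, we turn to the separate supports sought by Nghiem et al. (2022). These are defined only when sparsity singles out a basis.

**Corollary 1.** *In Theorem 1, let $\beta_i=Bw_i$ for a fixed basis $w_1,\ldots,w_d$ of unit vectors. Suppose that, up to order and signs, it is the only such basis minimizing $\sum_i\mathrm{pr}(w_i^\top v\ne0)$. Suppose also that the non-zero entries of the $\beta_i$ have magnitude at least $\rho s^{-1/2}$ for a constant $\rho>0$. Given $s$, $\rho$, a positive lower bound on $|\det(w_1,\ldots,w_d)|$ and a sufficiently small tuning constant, all $d$ supports can be recovered from $\hat B$ in polynomial time, with probability tending to one.*

## 5 CHOMP with an unknown covariance matrix

In this section $X\sim N(0,\Sigma)$, where $\Sigma$ is unknown and its eigenvalues are bounded away from zero and infinity. For a pseudo-response $\tilde y$, let $\hat\eta$ be the sample mean of $\tilde yX$. Up to a constant, the CHOMP objective is
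$$\tfrac12\beta^\top\hat\Sigma\beta-\hat\eta^\top\beta+\mu\|\beta\|_1.$$
In this form it is a Lasso and is defined for $n<p$. Write $\mathrm{CH}(\tilde y)$ for a minimizer with $\mu=k(\log p/n)^{1/2}$. We take $s$ as known and use a separate third of the sample in each step below.

1. Compute $\mathrm{CH}\{1(y\le t)\}$ for $t\in\mathcal I_k$. Let $\hat\beta$ be the longest result, scaled to unit length. Let $T$ index its $s$ entries of largest magnitude.

2. For $\omega\in\mathcal I_k$, let $g_\omega\in\mathbb R^T$ have entries $s^{-1/2}\sin(\omega s^{1/2}\hat\beta_j)$. Put $x_\omega=\hat\Sigma_{TT}^{-1}g_\omega$.

3. For each $x=\sum_\omega c_\omega x_\omega$ with all $c_\omega\in\mathcal I_k$, each $t\in\mathcal I_k$ and each $\phi\in\{0,\pi/2\}$, compute
$$\mathrm{CH}\{1(y\le t)\cos(x^\top X+\phi)\}+x\,\hat{\mathbb E}\{1(y\le t)\sin(x^\top X+\phi)\},\tag{5.1}$$
where $\hat{\mathbb E}$ is the sample mean. Place these vectors side by side. Let $\hat B$ consist of the left singular vectors with singular value above $(s\log p/n)^{1/4}$.

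The moments in (5.1) are of the Fourier type used by Zhu and Zeng (2006). What is new is the choice of frequencies from entrywise transforms of the first estimate.

**Theorem 3.** *Assume (C1), (C2) and (4.1). Suppose that $\pi$ gives no mass to hyperplanes through the origin, that $\mathbb E(Z\mid y)\not\equiv0$, and that $s\log p/n\to0$. For every sufficiently large fixed $k$, the matrix $\hat B$ has $d$ columns with probability tending to one, and*
$$\|\mathcal P(\hat B)-\mathcal P(B)\|_F=O_p\{(s\log p/n)^{1/2}\}.$$

This is the rate that Lin et al. (2019) and Nghiem et al. (2022) obtain when the SIR matrix has rank $d$. Here rank one is enough.

## 6 Discussion

The relation between the supports of the indices matters as much as the link. Formula (3.1) accounts for both, and one estimator attains it without knowing either.

The results have three limitations. Theorem 2 concerns low degree statistics, so it is evidence of hardness for general polynomial time algorithms rather than a proof. The exact exponent is established for independent covariates, $s^2\le p$ and supports of comparable size. Lastly, the constants grow quickly with $k$, and we report no numerical study.

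# Supplementary Material

## A Additional Lemmas and Propositions

The first lemma controls all the estimated blocks.

**Lemma 1.** *Let $\Theta$ be a fixed $N_1\times N_2$ block with $N_1\le n$, estimated from two independent batches. For fixed $k$ and large $n$, with probability at least $1-C(np)^{-k-1}$,*
$$\|\hat\Theta-\Theta\|\le\tau\{\max(N_1,N_2)/n\}^{1/2},$$
$$\|\hat\Theta\hat\Theta'^\top-\Theta\Theta^\top\|\le\tau\left[\|\Theta\|(N_1/n)^{1/2}+\max\{N_1,(N_1N_2)^{1/2}\}/n\right].$$

The second lemma turns an exit into vectors that a round can use. Some care is needed because $\mathcal M(V)$ and $\mathcal L(V)$ are discontinuous in $V$.

**Lemma 2.** *Assume (C1) and (C2). There are $\delta>0$ and $k_1$ such that the following holds for every $k\ge k_1$, every sequence $\epsilon_s\to0$ and all large $s$. Let $U$ have $m<d$ orthonormal columns in $\mathbb R^S$. Suppose that $\max_j\|U_j-A^\top B_j\|\le\epsilon_ss^{-1/2}$ for some $A$ with $A^\top A=I_m$, and define $T,\mathcal G$ by Step 1. Then there are $r\le k$, $t\in\mathcal I_k$ and vectors $x_1,\ldots,x_r$ of norm at most one with*
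$$|\Theta_{r,t}[x_1,\ldots,x_r]|\ge\|U^\top x_1\|+\delta.\tag{A.1}$$
*Of these vectors, $a$ lie in $\mathbb R^S$, a further $b$ in $\mathbb R^T$ and the remaining $c$ in $\mathcal G$, where $a+b/2\le\alpha^*$.*

### A.1 Proof of Lemma 1

We use Theorem A.1 of Chen et al. (2012), applied to self-adjoint dilations. Let $Y_i$ be independent, symmetrically distributed matrices whose two dimensions sum to at most $e^q$, with $q\ge2$. Then
$$\Big(\mathbb E\big\|\textstyle\sum_iY_i\big\|^q\Big)^{1/q}\le Cq^{1/2}\sigma+Cq\big(\mathbb E\max_i\|Y_i\|^q\big)^{1/q},$$
where $\sigma^2=\max(\|\sum_i\mathbb EY_iY_i^\top\|,\|\sum_i\mathbb EY_i^\top Y_i\|)$. Take $q=(k+1)\log(np)$.

Let $H$ be the block of $h_r(X)$ corresponding to $\Theta$. Let $W$ be a fixed $N_2\times N_3$ matrix with $\|W\|\le1$ and $N_3\in\{N_1,N_2\}$. Since $\mathbb E\langle H,G\rangle^2\le\|G\|_F^2$ for every $G$,
$$\|\mathbb EHWW^\top H^\top\|\le N_3,\qquad\|\mathbb EW^\top H^\top HW\|\le N_1,\qquad\mathbb E\|HW\|_F^2\le N_1N_3.$$
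Gaussian hypercontractivity bounds the $L_q$ norm of $\|HW\|_F$ by $q^{k/2}(N_1N_3)^{1/2}$. Taking a maximum over a batch costs a factor $n^{1/q}\le e$. Multiplying by $1(y\le t)$ increases none of these quantities.

Symmetrization, $N_1\le n$ and Markov's inequality now give, for $W$ of any norm and with probability at least $1-e^{-q}$,
$$\|(\hat\Theta-\Theta)W\|\le Cq^{1+k/2}\{(N_1+N_3)/n\}^{1/2}\|W\|.\tag{A.2}$$
The first claim is the case $W=I$. For the second, write
$$\hat\Theta\hat\Theta'^\top-\Theta\Theta^\top=(\hat\Theta-\Theta)\hat\Theta'^\top+\{(\hat\Theta'-\Theta)\Theta^\top\}^\top.$$
Apply (A.2) to both terms with $N_3=N_1$, conditioning on $\hat\Theta'$ in the first. Bound $\|\hat\Theta'\|$ by (A.2) with $W=I$. The claim follows because $Cq^{k+2}\le\tau$ for large $n$. ∎

### A.2 Proof of Lemma 2

Fix $A_0$ with $m<d$ orthonormal columns. Put $V=\mathrm{col}(A_0)$, and choose an exit $(u_1,\ldots,u_r)$ of cost $\alpha(V)$ with its slice point $t$. We claim that $u_i=\mathbb E\{v\,\phi_i(v,A_0^\top v)\}$, where $\phi_i(v,z)$ has the following form.

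- If the cost of $u_i$ is $1$, then $\phi_i=u_i^\top v$.
- If the cost is $1/2$, then $\phi_i=(w^\top v)\|z\|^2$ for some $w$. This is possible because $\mathcal L(V)=\mathrm{col}\,\mathbb E(vv^\top\|v_V\|^2)$.
- If the cost is $0$, then $\phi_i$ is an odd polynomial in $z$. Indeed, $\phi\mapsto\mathbb E\{v\phi(A_0^\top v)\}$ maps $L_2$ continuously onto the finite dimensional space $\mathcal M(V)$. Polynomials are dense, so they also map onto it, and their even parts contribute nothing.

Rescale the $u_i$ so that $|\phi_i|\le1$ when $\|v\|,\|z\|\le R+1$. Put $u_i(A)=\mathbb E\{v\,\phi_i(v,A^\top v)\}$. The function
$$A\mapsto|\Lambda_{r,t}[u_1(A),\ldots,u_r(A)]|-\|A^\top u_1(A)\|$$
is continuous, and it is positive at $A_0$. By compactness, there are $\delta>0$ and finitely many such functions, one of which is at least $2\delta$ at each $A$. Choose $k_1$ to cover their orders, slice points and polynomial degrees.

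Given $U$ and $A$, use such a function and let $x_i$ have entries
$$x_{ij}=s^{-1/2}\phi_i(s^{1/2}B_j,s^{1/2}U_j).$$
These vectors vanish outside $S$ and have norm at most one. In the three cases they lie in $\mathbb R^S$, $\mathbb R^T$ and $\mathcal G$ respectively.

The polynomial $v\phi_i(v,A^\top v)$ is even. Thus (C2) gives $B^\top x_i=u_i(A)+o(1)$, uniformly in $U$ and $A$. Also $\|U-BA\|_F\le\epsilon_s$, so $U^\top x_1=A^\top u_1(A)+o(1)$. Now (2.1) yields (A.1). ∎

### A.3 Proof of Proposition 1

(a) Let $0\ne u\in V$. If $w\perp\mathcal L(V)$, then $(w^\top v)(u^\top v)=0$ almost surely, which forces $w=0$. Hence $\alpha(V)\le r(V)/2$ for $V\ne\{0\}$. For a spherical profile $\mathcal M(V)=V$, so equality holds. Since $\alpha(\{0\})=r(\{0\})=r_1$, the claims follow.

(b) If $w\perp\mathcal M(V)$, then $\mathbb E(w^\top v\mid u^\top v)=0$ for all $u\in V$. So (4.1) gives $\mathcal M(V)=\mathbb R^d$ and $\alpha(V)=0$ whenever $V\ne\{0\}$.

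(c) Under (4.1), each pair of unit vectors $(u,w)$ has an integer $j$ with $\mathbb E\{(w^\top v)(u^\top v)^j\}\ne0$. By compactness, finitely many $j$ suffice, with a uniform margin. This proves stability.

For density, take the uniform distribution on $\pm v_1,\ldots,\pm v_N$ with $N\ge3d$. Given $u\ne0$, call $i$ tied if $u^\top v_i=0$ or if $|u^\top v_i|=|u^\top v_j|$ for some $j\ne i$. If $2d$ indices were tied, $u$ would be orthogonal to $d$ formally independent combinations of the form $v_i$ or $v_i\pm v_j$. For almost every $(v_1,\ldots,v_N)$, all such families are bases, so this cannot happen.

Thus at least $d$ indices are untied, and their vectors span $\mathbb R^d$. At an untied index, $\mathbb E(w^\top v\mid u^\top v=u^\top v_i)=w^\top v_i$. This gives (4.1). Such distributions approximate any profile, and standardizing their covariance preserves (4.1). ∎

## B Proof of Main Theorems

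### B.1 Proof of Theorem 1

Take $k\ge\max(k_1,d,2/\delta)$. The dimensions of $\mathcal G$ and $\mathcal G'$ are bounded by constants. Conditionally on earlier batches, apply Lemma 1 to the blocks of Steps 2 and 3 and to the single entries of Step 4. There are at most $Cp^k$ applications, so all the bounds hold with probability tending to one. We work on this event. The requirement $N_1\le n$ holds because $T'\subset S$, as shown next.

**Accuracy.** We show by induction that $U=BA+E$, where $E_j=0$ if $B_j=0$ and $\max_j\|E_j\|\le C\tau n^{-1/2}$.

By (2.1), a block in Step 2 vanishes if some $B_{j_i}=0$. By Lemma 1 it then fails the test, so $T'\subset S$.

In Step 4, the population matrix $\Psi$ has bounded size and norm, and its columns lie in $\mathrm{col}(B)$. After thresholding, $\hat\Psi-\Psi$ has entries of magnitude at most $2\tau n^{-1/2}$ and vanishes on the zero rows of $B$. Hence $\|\hat\Psi-\Psi\|_F=o(1)$. The new columns are $\hat\Psi W-U(U^\top\hat\Psi W)$ with $\|W\|\le k$. Both coefficient matrices are bounded, which completes the induction.

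Since $U^\top U=I_m$ and $\|E\|_F\le C\tau(s/n)^{1/2}\to0$, we have $A^\top A\to I_m$ and $m\le d$. Replacing $A$ by the nearest matrix with orthonormal columns shows that Lemma 2 applies whenever $m<d$.

**Progress.** Suppose that $m<d$, and take $x_1,\ldots,x_r$ from Lemma 2. We move $x_2,\ldots,x_r$ into $\mathcal G'$ while nearly preserving (A.1).

First let $a\ge1$. If $J=(j_1,\ldots,j_a)$ has an element outside $T'$, its block $\Theta_J$ failed the test in Step 2. Lemma 1 gives
$$\|\Theta_J\|^2\le\tau\|\Theta_J\|n^{-1/2}+2\tau N^{1/2}/n,\qquad N\le Cs^b.$$
Therefore $\|\Theta_J\|^2\le C\tau^2s^{b/2}/n$. Restrict the $a$ vectors in $\mathbb R^S$ to $T'$. Each has $\ell_1$ norm at most $s^{1/2}$, so expanding them in coordinates shows that the contraction changes by at most
$$C(\tau^2s^{a+b/2}/n)^{1/2}=o(1).$$
The vector $U^\top x_1$ is unchanged, since $T\subset T'$.

Next, if $a+b\ge1$, let $\Theta$ be the block on $(\mathbb R^{T'})^{a+b}\times\mathcal G^c$. Put $M=\Theta\Theta^\top$ and $\hat M=\hat\Theta\hat\Theta'^\top$. Since $\max\{1,(a+b)/2\}\le\alpha^*$, Lemma 1 gives $\|\hat M-M\|=o(1)$. Let $\Pi$ project onto the singular vectors kept in Step 3. As $M$ has rank at most $d\le k$,
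$$\|(I-\Pi)\Theta\|^2\le\|(I-\Pi)M\|\le2\|\hat M-M\|=o(1).$$
The block is symmetric in its first $a+b$ factors. We may therefore replace each of the corresponding vectors other than $x_1$ by its image under $\Pi$, changing the contraction by $o(1)$.

Now $x_2,\ldots,x_r\in\mathcal G'$. The vector $\theta=\Theta_{r,t}[\cdot,x_2,\ldots,x_r]$ has norm at most one and equals $\Psi w$ for some $\|w\|\le1$. Hence
$$\|(I-UU^\top)\Psi\|\ge|x_1^\top\theta|-\|U^\top x_1\|\ge\delta-o(1).$$
Since $\delta\ge2/k$, Step 4 appends a column.

After at most $d$ rounds we have $m=d$, and this persists. Finally, $\|\mathcal P(\hat B)-\mathcal P(B)\|_F\le2^{1/2}\|E\|_F$. ∎

### B.2 Proof of Theorem 2

Let $V$ attain $\alpha^*$, and abbreviate $\mathcal M=\mathcal M(V)$ and $\mathcal L=\mathcal L(V)$. Since $\alpha^*>0$, we have $\mathcal M\ne\mathbb R^d$. Put
$$\tilde v=v-\bar v,\qquad\Gamma=\mathbb E(\tilde v\tilde v^\top)=I-\mathbb E(\bar v\bar v^\top),\qquad\mathcal E=\mathrm{col}(\Gamma)\subset V^\perp.$$
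The matrix $\Gamma$ is the identity on $\mathcal M^\perp$, so $\|\Gamma\|_F\ge1$. On $\{v_V\ne0\}$ we have $\tilde v\in\mathcal L$. Inverses of $\Gamma$ are taken on $\mathcal E$, and constants below do not depend on $D$.

**The matrices.** Divide $s$ indices into groups of size of order $s^{1/2}$. For each group draw one value of $v_V$. Then draw its rows $(\bar v_j,\tilde v_j)$ independently from the conditional distribution given that value. Call the group *located* if $v_V\ne0$, and in that case subtract from its $\tilde v_j$ their group mean. By the law of large numbers, we can fix realizations whose empirical distribution converges to that of $(\bar v,\tilde v)$.

Apply to the $\bar v_j$ a linear map of $\mathcal M$, tending to the identity, that makes their second moment exactly $I-\Gamma$. Likewise make the second moment of the $\tilde v_j$ exactly $\Gamma$, by a map of $\mathcal E$ that tends to the identity and preserves $\mathcal L\cap\mathcal E$. A ratio of upper triangular Cholesky factors does this, in a basis that begins with a basis of $\mathcal L\cap\mathcal E$.

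Dividing by $s^{1/2}$ and adding zero rows gives $B_0=\bar B+\tilde B$ with
$$\bar B^\top\bar B=I-\Gamma,\qquad\tilde B^\top\tilde B=\Gamma,\qquad\bar B^\top\tilde B=0.\tag{B.1}$$
This sequence satisfies (C2).

Now permute the rows uniformly within each located group. Place the rows of the other groups uniformly among all remaining positions. This leaves $\bar B$ and (B.1) unchanged. A uniform permutation is this operation followed by an independent uniform permutation, which we may reveal. It therefore suffices to treat this prior.

**Conditional moments.** Let $\Pi$ project onto $\mathrm{col}(\bar B)^\perp$, and set
$$\bar Z=\bar B^\top X,\qquad\tilde X=\Pi X,\qquad W=\tilde B\Gamma^{-1/2},\qquad\zeta=W^\top X.$$
Then $Z=\bar Z+\Gamma^{1/2}\zeta$, and the distribution of $(y,\bar Z,\zeta)$ does not depend on $B$. Define tensors on $\mathcal E$ by
$$c_r=(\Gamma^{-1/2})^{\otimes r}\,\mathbb E\{h_r(\zeta)\mid y,\bar Z\}.$$
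They satisfy $\mathbb E\|c_r\|_F^2\le C^r$ and $\mathbb E\{h_r(\tilde X)\mid y,\bar Z,B\}=\tilde B^{\otimes r}c_r$.

Let $r\ge1$ and $u_1,\ldots,u_r\in\mathcal E$, with $b$ of these vectors in $\mathcal L$. We claim that
$$c_r[u_1,\ldots,u_r]=0\quad\text{if}\quad r-b/2<\alpha^*.\tag{B.2}$$
Put $x_i=\tilde B\Gamma^{-1}u_i$, so that $B^\top x_i=u_i$. Take any $z_1,\ldots,z_j\in\mathrm{col}(\bar B)$, so that $B^\top z_i\in\mathcal M$. By (2.1) and (3.1),
$$\Theta_{r+j,t}[x_1,\ldots,x_r,z_1,\ldots,z_j]=0.$$
The $x_i$ are orthogonal to the $z_i$, so the Hermite polynomial in this contraction factorizes. Thus $h_r(X)[x_1,\ldots,x_r]$ is orthogonal to $1(y\le t)$ times every polynomial in $\bar Z$. Polynomials are dense in Gaussian $L_2$ and $t$ is any dyadic number. Its conditional mean given $(y,\bar Z)$ therefore vanishes, which is (B.2).

**Overlaps.** Let $\tilde B'$ be an independent copy of $\tilde B$. Write $O=\tilde B^\top\tilde B'=O_1+O_2$, where $O_1$ comes from the located groups. The rows and columns of $O_1$ lie in $\mathcal L$.

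Each entry of $O_1$ has mean zero, and a transposition within a group changes it by $O(1/s)$. Exposing the permutations one position at a time, Azuma's inequality shows that $s^{1/2}\|O_1\|$ is sub-Gaussian.

Next, $\|O_2\|\le CN/s$, where $N$ counts the positions occupied by unlocated rows in both copies. Since $s^2\le p$,
$$\mathrm{pr}(N\ge j)\le\{s^2/(p-s)\}^j/j!\le2^j/j!.$$
Hence $\xi=\max(1,s^{1/2}\|O_1\|,s\|O_2\|)$ satisfies $\mathbb E\xi^q\le(Cq)^q$ for $q\ge1$.

Let $K_r$ be the mean of $\langle c_r,O^{\otimes r}c_r\rangle$ over $(y,\bar Z)$, with $K_0=1$. Expand $(O_1+O_2)^{\otimes r}$. A term with $b$ factors $O_1$ has magnitude at most $(C\xi)^rs^{-(r-b/2)}$. By (B.2), it vanishes unless $r-b/2\ge\alpha^*$. Therefore
$$|K_r|\le(C\xi)^rs^{-\max(\alpha^*,r/2)},\qquad r\ge1.\tag{B.3}$$

**The whole sample.** Let $\mathcal Y$ collect the $n$ pairs $(y_i,\bar Z_i)$. It is independent of $B$. Let $\mathbf X$ stack the $\tilde X_i$. A statistic of degree $D$ is a polynomial of degree at most $D$ in $\mathbf X$, with coefficients depending on $\mathcal Y$. Define
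$$\mu_r=\mathbb E\{h_r(\mathbf X)\mid\mathcal Y\},\qquad\nu_r=\mathbb E\{\tilde B\tilde B^\top\otimes h_r(\mathbf X)\mid\mathcal Y\}.$$
The orthonormal Hermite basis factorizes across observations, so
$$\mathbb E\|\mu_r\|_F^2=\sum_{r_1+\cdots+r_n=r}\mathbb E\prod_{i=1}^nK_{r_i},$$
where the $r_i$ here range over the non-negative integers. The same formula holds for $\nu_r$, with the extra factor $\|O\|_F^2\le C\xi^2/s$ inside the expectation.

The sample size condition implies $D^4/s\to0$. Thus
$$\gamma:=\sum_{r=1}^{2D}(CD^2)^rs^{-\max(\alpha^*,r/2)}=O\{(D^4/s)^{\alpha^*}\}=o(1/n).$$
By (B.3) and the moment bound for $\xi$,
$$\Delta:=\sum_{r=1}^{2D}(8D)^r\,\mathbb E\|\mu_r\|_F^2\le(1+\gamma)^n-1\to0.\tag{B.4}$$
In the same way, $\nu^2=\sum_{r=0}^D\|\nu_r\|_F^2$ satisfies $\mathbb E\nu^2\le CD^2s^{-1}(1+\gamma)^n\to0$.

**Part (b).** Under $\mathbb Q$, keep the distribution of $\mathcal Y$ and let $\mathbf X$ be standard Gaussian and independent of it. The response then depends on $X$ only through $\bar B^\top X$, and $\mathrm{rank}(\bar B)=\dim\mathcal M<d$. With $F_r=\mathbb E_{\mathbb Q}\{Fh_r(\mathbf X)\mid\mathcal Y\}$, the Cauchy–Schwarz inequality gives
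$$|\mathbb EF-\mathbb E_{\mathbb Q}F|=\Big|\mathbb E\sum_{r=1}^D\langle F_r,\mu_r\rangle\Big|\le\Delta^{1/2}\mathrm{sd}_{\mathbb Q}(F).$$

**Part (a).** We compare second moments under the two distributions, in the spirit of Carpentier et al. (2025). Fix $\mathcal Y$ and write $|F|^2=\mathbb E_{\mathbb Q}(\|F\|_F^2\mid\mathcal Y)$. For a scalar $F$ of degree $D$, the Hermite expansion gives $|\nabla^jF|\le D^{j/2}|F|$. Integration by parts and Leibniz's rule then give
$$\big\|\mathbb E_{\mathbb Q}\{F^2h_r(\mathbf X)\mid\mathcal Y\}\big\|_F\le\sum_{j=0}^r\binom rj|\nabla^jF|\,|\nabla^{r-j}F|\le(4D)^{r/2}|F|^2.$$
By (B.4), $\sum_{r=1}^{2D}(8D)^r\|\mu_r\|_F^2\le1/4$ with probability tending to one. On this event,
$$\mathbb E(F^2\mid\mathcal Y)\ge\Big\{1-\sum_{r=1}^{2D}(4D)^{r/2}\|\mu_r\|_F\Big\}|F|^2\ge|F|^2/2.$$
Apply this to each entry of $F=\Pi\hat P\Pi$, and note that $\Pi\mathcal P(B)\Pi=\tilde B\tilde B^\top$. We obtain
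$$\mathbb E\{\|\hat P-\mathcal P(B)\|_F^2\mid\mathcal Y\}\ge\|\Gamma\|_F^2-2\nu|F|+|F|^2/2\ge1-2\nu^2.$$
Averaging over $\mathcal Y$ completes the proof. ∎

### B.3 Proof of Corollary 1

Let $\mathcal W$ be the compact set of bases of unit vectors that obey the determinant bound. For $w\in\mathcal W$ and $\eta>0$, put
$$\Phi_\eta(w)=\sum_i\mathbb E\min(1,|w_i^\top v|/\eta).$$
These continuous functions increase to $\sum_i\mathrm{pr}(w_i^\top v\ne0)$ as $\eta\downarrow0$. Consider the compact subset of bases at distance at least $\rho/(4R)$ from the true one, up to order and signs. By monotonicity and compactness, for all small $\eta$ the minimum of $\Phi_\eta$ on this subset exceeds its value at the true basis.

Fix such an $\eta$. By Theorem 1 and (C2), the criterion $s^{-1}\sum_{i,j}\min(1,s^{1/2}|w_i^\top\hat B_j|/\eta)$ converges uniformly to $\Phi_\eta$ after a rotation. Let $\hat w$ minimize it over a $1/s$-net of $\mathcal W$. After reordering and changing signs,
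$$\|\hat B\hat w_i-\beta_i\|_\infty\le\{\rho/4+o(1)\}s^{-1/2}$$
with probability tending to one. Thresholding at $\rho s^{-1/2}/2$ returns each support. ∎

### B.4 Proof of Theorem 3

**The CHOMP fits.** Suppose that $|\tilde y|\le1$ and that $\beta=\Sigma^{-1}\mathbb E(\tilde yX)$ has at most $2s$ non-zero entries. Then $\beta^\top\Sigma\beta\le1$, and $\tilde y-\beta^\top X$ is sub-Gaussian and uncorrelated with $X$. For large $k$, Bernstein's inequality gives $\|\hat\eta-\hat\Sigma\beta\|_\infty\le\mu/2$ with probability tending to one. Under this inequality and $s\log p/n\to0$, the Lasso on a well-conditioned Gaussian design has Euclidean error $O_p(s^{1/2}\mu)$ (Wainwright, 2019, Theorems 7.13 and 7.16).

**A moment identity.** Let $\psi_t(z)=\mathrm{pr}(y\le t\mid Z=z)$ and $F_t(z)=\mathbb E\psi_t(Z+z)$. The function $F_t$ extends to an entire function. For real $w$, and hence for complex $w$,
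$$\mathbb E\{1(y\le t)e^{w^\top X}\}=e^{w^\top\Sigma w/2}F_t(B^\top\Sigma w).$$
Differentiate at $w=ix$, multiply by $e^{i\phi}\Sigma^{-1}$ and take real parts. The population version of (5.1) is
$$e^{-x^\top\Sigma x/2}\,B\,\mathrm{Re}\{e^{i\phi}\nabla F_t(iB^\top\Sigma x)\}.\tag{B.5}$$
It lies in the central subspace. It also shows that each CHOMP target is supported on $S\cup T$, so the preceding error bound applies.

**The frequencies.** At $x=0$ and $\phi=0$, the vector (B.5) is non-zero for some $t$, because $\mathbb E(Z\mid y)\not\equiv0$. Thus $\|\hat\beta-Bu\|=o_p(1)$ for a random unit vector $u$ with finitely many possible values.

Fix $\epsilon>0$. Only $o_p(s)$ entries of $\hat\beta$ outside $S$ exceed $\epsilon s^{-1/2}$ in magnitude. At most $s\{\mathrm{pr}(|u^\top v|\le2\epsilon)+o_p(1)\}$ entries in $S$ fail to do so. Since hyperplanes have no mass, letting $\epsilon\downarrow0$ gives $|S\setminus T|=o_p(s)$. The rows of $B$ outside $T$ therefore have Frobenius norm $o_p(1)$.

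The second third of the sample is independent of $T$, so $\|\hat\Sigma_{TT}-\Sigma_{TT}\|=o_p(1)$. Consequently $\|x_\omega\|\le C$ with probability tending to one, and
$$B^\top\Sigma x_\omega=B^\top g_\omega+o_p(1)=m_\omega(u)+o_p(1),\qquad m_\omega(u)=\mathbb E\{v\sin(\omega u^\top v)\}.$$

**Exhaustiveness.** If $w\perp m_\omega(u)$ for all dyadic $\omega$, symmetry gives $\mathbb E(w^\top v\,e^{i\omega u^\top v})=0$ for all $\omega$. By (4.1), $w=0$. The dyadic combinations of the $m_\omega(u)$ are thus dense in $\mathbb R^d$.

If a real $w$ is orthogonal to $\nabla F_t(iz)$ for all $t$ and a dense set of $z$, analyticity makes every $F_t$ constant along $w$. Gaussian smoothing is injective, so the same holds for every $\psi_t$. By (C1), $w=0$.

Hence, for each unit $u$, finitely many of the vectors $\mathrm{Re}[e^{i\phi}\nabla F_t\{i\sum_\omega c_\omega m_\omega(u)\}]$ span $\mathbb R^d$. By continuity and compactness, one value of $k$ serves for all $u$, and so does every larger value.

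The matrix formed in Step 3 is therefore $BG+E$. Here $\|E\|_F=O_p\{(s\log p/n)^{1/2}\}$, and the $d$th singular value of $G$ is bounded away from zero with probability tending to one. Exactly $d$ singular values exceed the threshold, and $\|\mathcal P(\hat B)-\mathcal P(B)\|_F\le C\|E\|_F$. ∎
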